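# STOCHASTIC APPROXIMATION WITHOUT AVERAGING OF THE ITERATES: THE OPTIMAL COST FOR LINEAR GAUSSIAN PROBLEMS IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The root of an unknown function $\bar g(x)=Gx+b$ on $\mathbb R^r$ is sought from the observations

$$Y_n=\bar g(X_n)+\xi_n,$$

where the $\xi_n$ are independent standard normal vectors. Every iterate is charged, the cost being $E\sum_1^n|\bar g(X_i)|^2$. For fixed $r$, the classical optimal cost is asymptotic to $r\log n$. Let $G=-I+\rho W$, where $0<\rho<1$ and $W$ has independent $N(0,1/r)$ entries, and let $b$ be standard normal. We show that, for all $r$ and $n$, the least mean cost over all procedures is within $C(\rho)r$ of the solution of

$$J=r\log n+r^2\log(1+\rho^2J/r^2).$$

A truncated least squares rule attains this value at all horizons, and no procedure does appreciably better except on a small fraction of the problems. Thus the cost approaches its classical value only when $n$ is exponentially large in $r$, although the averaged iterates become efficient after a number of steps that does not grow with $r$. For fixed $r$, the minimax cost over any compact set of nonsingular problems of positive Lebesgue measure is $r\log n+r^2\log\log n+O(1)$.

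**Key words.** stochastic approximation, adaptive gains, multiperiod control, certainty equivalence, lower bounds

**AMS subject classifications.** 62L20, 93E35, 62C10

## 1. Introduction.

A stochastic approximation (SA) seeks the root $\theta\in\mathbb R^r$ of a function $\bar g(\cdot)$ by the recursion

$$X_{n+1}=X_n+a_nY_n,\qquad Y_n=\bar g(X_n)+\xi_n. \tag{1.1}$$

Let $G$ be the Jacobian of $\bar g(\cdot)$ at $\theta$, and $R_0$ the asymptotic covariance of the noise. The smallest limit covariance of $\sqrt n(X_n-\theta)$ is $V=G^{-1}R_0(G')^{-1}$. It calls for the matrix gain $a_n=-G^{-1}/n$, and $G$ is unknown.

There are two classical remedies. One is to estimate $G$ and adapt the gain, as in Venter [1], Lai and Robbins [2], and Wei [3]. The other, due to Ruppert [4] and to Polyak and Juditsky [5], is to use larger gains and average the iterates. Kushner and Yang [6] showed that averaging works under very broad conditions. They observed that it removes much of the need for adaptive gains, which they regarded as unreliable.

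Averaging improves the estimate of $\theta$, but not the points at which the system is actually run. When those points matter, as in [2] and in the "on-line" algorithms of [7], the natural criterion is

$$J_n=E\sum_{i=1}^n(X_i-\theta)'V^{-1}(X_i-\theta). \tag{1.2}$$

Iterates with the optimal covariance $V/i$ give $J_n\sim r\log n$. The theory of adaptive SA [2], [3], [8] obtains this rate, in an almost sure form, without knowledge of $G$. To first order, and for fixed $r$, adaptation thus appears to be free. The purpose of this paper is to find what it really costs.

We treat affine $\bar g(\cdot)$ and Gaussian noise. With a normal prior, the minimization of (1.2) is then the multiperiod control problem [9], a basic example of "dual" control: each iterate must both regulate the system and provide information about it. Suppose that $G$ is known up to an isotropic Gaussian error of relative size $\rho<1$. It will be shown that the optimal cost is, to within $C(\rho)r$, the nonnegative solution $J_n^*$ of

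$$J_n^*=r\log n+r^2\log\bigl(1+\rho^2J_n^*/r^2\bigr). \tag{1.3}$$

The error is of the order of the cost of the first observation, uniformly in $r$ and $n$. If $\log n$ is small compared with $r$, then $J_n^*$ exceeds $r\log n$ by the factor $1/(1-\rho^2)$. The factor tends to one only as $(\log n)/r\to\infty$. In this model, therefore, the slowness of adaptive methods cannot be cured by better design. For fixed $r$, (1.3) gives the second order term $r^2\log\log n$, and we also prove a minimax version of this which involves no prior.

The sharpest earlier results for this problem that we know of are of first order, with $r$ fixed. The same is true of the logarithm laws for self-tuning regulators [10], [11]. For linear quadratic control there are regret bounds with explicit dependence on the dimension [12], [13], but they give orders of magnitude rather than the optimal cost. Random matrices have been used for oracle lower bounds in noiseless problems, for example in [14].

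Several ingredients are borrowed. The procedure is the certainty equivalence rule of Anderson and Taylor [15] with a truncation; Lai and Robbins [8] showed that the unmodified rule can fail to converge. The recursion for the least squares error in §4 is that of Lai and Wei [16]. The form of the lower bound, valid for most parameter values, follows Rissanen [17]. The main new step is a pathwise inequality between two determinants, which holds for every procedure and shows that deliberate experimentation does not pay.

The results are stated and discussed in §2. The lower bound is proved in §3 and the upper bounds in §4. A lemma on random matrices is proved in the Appendix.

## 2. The basic theorem on the optimal cost.

Write $F=[G,b]$, an $r\times(r+1)$ matrix. We use the following assumptions.

*Assumption A2.1.* $Y_n=\bar g(X_n)+\xi_n$, where $\bar g(x)=Gx+b$ and the $\xi_n$ are independent $N(0,I)$.

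*Assumption A2.2.* $F$ is independent of the noise and has the following law $\pi$. For a given $\rho\in(0,1)$, $G=-I+\rho W$. The entries of $W$ are $N(0,1/r)$, those of $b$ are $N(0,1)$, and all are independent.

A *procedure* is any rule which makes $X_n$ a measurable function of $Y_1,\dots,Y_{n-1}$ and of an independent random variable. It may depend on $r$, $\rho$, and the horizon. Let $E_F$ denote expectation for a fixed $F$, and let $P$ and $E$ refer to the joint law under (A2.2). The cost (1.2) is

$$J_n(F)=E_F\sum_{i=1}^n|\bar g(X_i)|^2 .$$

**Comment on the assumptions.** A known noise covariance and a known nominal Jacobian, both nonsingular, can be reduced to $I$ and $-I$ by linear changes of variables which leave (1.2) unchanged. So $\rho$ is the relative error of the nominal model. For large $r$ the eigenvalues of $G$ fill the disc of radius $\rho$ about $-1$. Hence $\rho<1$ corresponds to the usual stability condition of SA.

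Throughout, $C$ and $c$ denote positive constants which depend only on $\rho$, and whose values may change. Put

$$\delta=1-\rho^2,\qquad \kappa=r/\rho^2,\qquad D(u)=u-r\log(1+u/\kappa),\quad u\ge0 .$$

Then

$$\delta\le D'(u)=1-\frac r{\kappa+u}<1,\qquad J_n^*=rD^{-1}(\log n). \tag{2.1}$$

**The least squares procedure.** Let $z_i=(X_i',1)'$, $\Lambda_0=\operatorname{diag}(\kappa I,1)$, $\hat F_0=[-I,0]$, and

$$\Lambda_n=\Lambda_0+\sum_1^nz_iz_i',\qquad \hat F_n=[\hat G_n,\hat b_n]=\Bigl(\hat F_0\Lambda_0+\sum_1^nY_iz_i'\Bigr)\Lambda_n^{-1}.$$

Define

$$\bar X_n=\frac1{n+1}\sum_1^nX_i,\qquad \bar Y_n=\frac1{n+1}\sum_1^nY_i,\qquad \Gamma_n=\kappa I+\sum_1^nX_iX_i'-(n+1)\bar X_n\bar X_n'.$$

The matrix $\Gamma_n$ is the Schur complement of the last diagonal entry of $\Lambda_n$. Hence $\det\Lambda_n=(n+1)\det\Gamma_n$ and, for $z=(x',1)'$,

$$\hat F_nz=\bar Y_n+\hat G_n(x-\bar X_n),\qquad z'\Lambda_n^{-1}z=\frac1{n+1}+(x-\bar X_n)'\Gamma_n^{-1}(x-\bar X_n). \tag{2.2}$$

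The procedure is

$$X_{n+1}=\bar X_n+\lambda_{n+1}u_n,\qquad u_n=-\hat G_n^{-1}\bar Y_n,\qquad n\ge0, \tag{2.3}$$

where $\lambda_{n+1}$ is the largest $\lambda\in[0,1]$ for which

$$\lambda^2u_n'\Gamma_n^{-1}u_n\le(8/\delta)(n+1)^{-2/3}.$$

If $\lambda_{n+1}=1$, then $X_{n+1}$ is the root of the fitted function. Otherwise we say that step $n+1$ is *truncated*.

The inverse in (2.3) exists with probability one. Indeed, $\hat F_n-\hat F_{n-1}=(Y_n-\hat F_{n-1}z_n)z_n'\Lambda_n^{-1}$ has rank at most one. So $\det\hat G_n$ is an affine function of $Y_n$, and it is not identically zero if $\det\hat G_{n-1}\ne0$.

**THEOREM 2.1.** *Assume* (A2.1) *and* (A2.2). *The following hold for all $r\ge1$ and $n\ge1$.*

(a) *For every procedure and every $x\ge0$,*

$$\pi\{F:J_n(F)\le J_n^*-xr\}\le Ce^{-cx}.$$

(b) *For the procedure* (2.3), $\int|J_n(F)-J_n^*|\,\pi(dF)\le Cr$.

*In particular, the infimum of $\int J_n\,d\pi$ over all procedures differs from $J_n^*$ by at most $Cr$.*

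**THEOREM 2.2.** *Assume* (A2.1) *and fix $r$. Let $\mathcal K$ be a compact set of matrices $F$, of positive Lebesgue measure, on which $\det G\neq0$. Then, as $n\to\infty$,*

$$\inf_{\text{procedures}}\ \sup_{F\in\mathcal K}J_n(F)=r\log n+r^2\log\log n+O(1).$$

*The procedure* (2.3), *with any fixed $\rho\in(0,1)$, attains this value.*

**Discussion of the theorems.**

**(a) The time needed for adaptation.** Let $n\to\infty$ and $(\log n)/r\to\tau\in[0,\infty]$. By Theorem 2.1, the ratio of the optimal mean cost to $r\log n$ tends to $\Phi(\tau)$, the positive solution of

$$\Phi=1+\tau^{-1}\log(1+\rho^2\tau\Phi).$$

This function decreases from $\Phi(0)=1/(1-\rho^2)$ to $\Phi(\infty)=1$. For example, let $\rho^2=1/2$ and let $r$ be large. At every horizon which is a power of $r$, the optimal cost is about twice the classical value. To bring the excess down to ten percent takes about $e^{28r}$ observations.

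**(b) Comparison with averaging.** The averaged estimate suffers no such delay. Bai and Yin [18] proved that $\limsup_r\|W^k\|\le k+1$ with probability one, for each $k$. Hence, with $\pi$-probability tending to one as $r\to\infty$, we have $\sum_k\|(I+G)^k\|\le C$ and $|b|^2\le2r$. For such an $F$, run (1.1) with $a_n=1$ and $X_1=0$. Then $E_F|X_{n+1}|^2\le Cr$. Since $\sum_1^n\bar g(X_i)=X_{n+1}-\sum_1^n\xi_i$, we get

$$E_F\Bigl|\bar g\Bigl(\frac1n\sum_1^nX_i\Bigr)\Bigr|^2\le\frac rn\Bigl(1+\frac C{\sqrt n}\Bigr).$$

So the average is nearly efficient after a number of steps which does not depend on $r$.

**(c) The two time scales.** The following heuristic argument explains (1.3). Suppose that each iterate is the root of the fitted function. The cost is then about $r\alpha$, where

$$\alpha=\log(\det\Lambda_n/\det\Lambda_0)=\log(n+1)+\log\det(\Gamma_n/\kappa).$$

The matrix $\hat F_n\Lambda_n\hat F_n'$ stays near $(\kappa+\alpha)I$; see (3.5) below. It differs from $\hat G_n\Gamma_n\hat G_n'$ by a matrix of rank one, and $\det\hat G_n$ remains of order one. Thus $\alpha\approx\log n+r\log(1+\alpha/\kappa)$, which is (1.3). The root is learned on the time scale $n$, but the Jacobian only on the time scale $(\log n)/r$.

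**(d) Scope.** The lower bound applies to the worst case over any wider class, with nonlinear dynamics or correlated noise, which contains these problems. The upper bounds are proved only under (A2.1). Priors with $\rho\ge1$, or concentrated on symmetric matrices, are not treated.

**A note on computation.** The matrices $\hat G_n^{-1}$ and $\Gamma_n^{-1}$ change by rank one at each step. Thus (2.3) needs $O(r^2)$ operations per observation. It does not use the horizon.

## 3. A lower bound for all procedures.

We begin with some identities which hold for any procedure. Define

$$f_i=\bar g(X_i)=Fz_i,\qquad \phi_i=\hat F_{i-1}z_i,\qquad v_i=z_i'\Lambda_{i-1}^{-1}z_i,$$

$$N_n=\hat F_n\Lambda_n\hat F_n',\qquad \chi_n=\operatorname{tr}(F-\hat F_n)\Lambda_n(F-\hat F_n)',\qquad \alpha_n=\sum_1^n\log(1+v_i).$$

Note that $N_0=\kappa I$. By the block form of $\Lambda_n$,

$$F\Lambda_nF'=G\Gamma_nG'+(n+1)\bar g(\bar X_n)\bar g(\bar X_n)',\qquad N_n=\hat G_n\Gamma_n\hat G_n'+(n+1)\bar Y_n\bar Y_n'. \tag{3.1}$$

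Since $\det\Lambda_i=(1+v_i)\det\Lambda_{i-1}$,

$$\alpha_n=\log(n+1)+\log\det(G\Gamma_nG'/\kappa)-\log(\det G)^2. \tag{3.2}$$

The formula for a rank one change of an inverse gives

$$N_i-N_{i-1}=Y_iY_i'-\frac{(Y_i-\phi_i)(Y_i-\phi_i)'}{1+v_i}. \tag{3.3}$$

Expanding $\chi_n$ and using the definition of $\hat F_n$, we get

$$\operatorname{tr}(N_n-N_0)+\chi_0-\chi_n=\sum_1^n\bigl(|f_i|^2+2f_i'\xi_i\bigr). \tag{3.4}$$

Under $P$, given the data up to time $n$, the rows of $F$ are independent and normal. Their means are the rows of $\hat F_n$, and each has covariance $\Lambda_n^{-1}$. In particular, each $\chi_n$ is chi-square with $r(r+1)$ degrees of freedom.

Set $\omega=2/\delta$, and write $x_-=\max(-x,0)$.

**LEMMA 3.1.** *Assume* (A2.2). *Let $\Xi_1=\det(G'G+\omega I/\kappa)$ and $\Xi_2=1+\min(\|G^{-1}\|^2,r)$. Then*

$$E\,\Xi_1\le C,\qquad E\,\Xi_2^2\le C,\qquad E\log(\det G)^2\ge-C.$$

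*Also, for each $k\ge1$ there is a constant $C_k$ such that $E[(\log(\det G)^2)_-]^k\le C_kr^k$.*

The proof is in the Appendix.

*Proof of Theorem* 2.1(a). We first pass to continuous time. A ratio of determinants is then bounded below in terms of the cost already paid, and above in terms of the current rate of cost. The two bounds give a differential inequality for the cost.

We say that $\eta$ has *exponential tails* if $P\{|\eta|>x\}\le Ce^{-cx}$ for all $x\ge0$. Recall that if $M$ is a continuous local martingale with $M(0)=0$, then

$$P\Bigl\{\sup_t\bigl(M(t)-a\langle M\rangle(t)/2\bigr)\ge x\Bigr\}\le e^{-ax},\qquad a>0. \tag{$*$}$$

**Part 1. Continuous time interpolation.** Realize $\xi_i$ as $w(i)-w(i-1)$, where $w(\cdot)$ is a standard Wiener process. On $(i-1,i]$ put $X(t)=X_i$ and $z(t)=z_i$. Let $Y(t)=\int_0^tFz\,ds+w(t)$. Let $E_t$ denote expectation given $\{Y(s),s\le t\}$ and the randomization of the procedure. Define

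$$\Lambda(t)=\Lambda_0+\int_0^tzz'\,ds,\qquad \hat F(t)=\Bigl(\hat F_0\Lambda_0+\int_0^tdY\,z'\Bigr)\Lambda(t)^{-1}.$$

Put $N=\hat F\Lambda\hat F'$, $\phi=\hat Fz$, and $v=z'\Lambda^{-1}z$. At integer times, $\Lambda$, $\hat F$, and $N$ agree with their discrete versions.

On each unit interval, given the past, we have a linear Gaussian filtering problem with constant coefficients. So the above description of the conditional law of $F$ holds for every $t$. Moreover, the innovation $\nu(t)=Y(t)-\int_0^t\phi\,ds$ is a standard Wiener process, and $d\hat F=d\nu\,z'\Lambda^{-1}$. By Itô's formula,

$$dN=d\nu\,\phi'+\phi\,d\nu'+(\phi\phi'+vI)\,dt,\qquad d\log\det\Lambda=v\,dt. \tag{3.5}$$

Define

$$K(t)=\frac1r\int_0^t|\phi|^2ds,\qquad U(t)=\int_0^tv\,ds+\Bigl(1-\frac\delta4\Bigr)K(t),$$

$$\eta_1=\sup_t\Bigl(\Bigl|\frac2r\int_0^t\phi'd\nu\Bigr|-\frac\delta4K(t)\Bigr).$$

By $(*)$, $\eta_1$ has exponential tails. Taking the trace in (3.5) yields

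$$U-\eta_1\le\frac{\operatorname{tr}N}r-\kappa\le U+\frac\delta2K+\eta_1. \tag{3.6}$$

**Part 2. A lower bound for the ratio of determinants.** Let

$$\Psi(t)=\log\det(N(t)+\omega I)-\log\det\Lambda(t).$$

Then $\Psi(0)\ge0$. Write $Q=(N+\omega I)^{-1}$, $q=\operatorname{tr}Q$, and $p=\phi'Q\phi$. By (3.5), the second order term in Itô's formula for $\log\det(N+\omega I)$ is

$$-\tfrac12\operatorname{tr}(Q\,dN\,Q\,dN)=-(pq+|Q\phi|^2)\,dt.$$

Therefore

$$d\Psi=2\phi'Q\,d\nu-\bigl[(1-q)(v-p)+|Q\phi|^2\bigr]dt. \tag{3.7}$$

We have

$$\omega|Q\phi|^2\le p\le v. \tag{3.8}$$

The first inequality holds because $Q\le I/\omega$. For the second, apply $A'(AA'+\omega I)^{-1}A\le I$, with $A=\hat F\Lambda^{1/2}$, to the vector $\Lambda^{-1/2}z$.

Let $m(t)=\delta K(t)/2+\eta_1+\omega$. Since $q\ge r^2/\operatorname{tr}(N+\omega I)$, (3.6) gives

$$1-q\le1-\frac r{\kappa+U+m}\le D'(U)+\frac{rm}{(\kappa+U)^2}\equiv\beta .$$

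The process $\beta$ is not adapted, but it will appear only in ordinary integrals. Now $\beta\ge\delta$ and $\delta\omega=2$. So (3.8) implies

$$(1-q)(v-p)\le\beta(v-p)\le\beta v-2|Q\phi|^2.$$

Substituting into (3.7), we get

$$\Psi(t)\ge-\int_0^t\beta v\,ds-\eta_2,\qquad \eta_2=\sup_t\Bigl(-2\int_0^t\phi'Q\,d\nu-\int_0^t|Q\phi|^2ds\Bigr).$$

By $(*)$, $\eta_2$ has exponential tails. Next, $v\,ds=dU-(1-\delta/4)\,dK$, the function $m(\cdot)$ is nondecreasing, and $\int_0^\infty r(\kappa+u)^{-2}du=\rho^2<1$. Hence

$$\int_0^t\beta v\,ds\le D(U(t))-\frac{3\delta}4K(t)+m(t)\le D(U(t))+\eta_1+\omega .$$

Thus, for all $t$,

$$\Psi(t)\ge-D(U(t))-\eta_1-\eta_2-\omega. \tag{3.9}$$

**Part 3. An upper bound for the same ratio.** By the Cauchy–Binet formula, $\det(F\Lambda F'+\omega I)^{1/2}$ is the Euclidean norm of the vector of $r\times r$ minors of $[F\Lambda^{1/2},\sqrt\omega I]$. The rows of this matrix are conditionally independent. So the conditional mean of each minor is the corresponding minor of $[\hat F\Lambda^{1/2},\sqrt\omega I]$. By Jensen's inequality,

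$$e^{\Psi/2}\le E_t\Delta^{1/2},\qquad \Delta=\frac{\det(F\Lambda F'+\omega I)}{\det\Lambda}=\frac1\omega\det(F'F+\omega\Lambda^{-1}). \tag{3.10}$$

The upper left $r\times r$ block of $\Lambda^{-1}$ is at most $I/\kappa$. Factoring the last determinant by its Schur complement therefore gives

$$\Delta\le\Xi_1\min_x\Bigl\{\frac{|\bar g(x)|^2}\omega+(x',1)\Lambda^{-1}(x',1)'\Bigr\}.$$

Let $f=Fz(t)$. At $x=X(t)$, the expression in braces is at most $v+|f|^2$. At $x=\theta$, it is at most

$$2v+2|X(t)-\theta|^2/\kappa\le2v+2\|G^{-1}\|^2|f|^2/r.$$

Consequently $\Delta\le2\,\Xi_1\Xi_2\,(v+|f|^2/r)$.

The conditional law of $f$ is $N(\phi,vI)$, so that

$$\bigl[E_t(v+|f|^2/r)^2\bigr]^{1/2}\le C(v+|\phi|^2/r)\le C\dot U.$$

Apply Hölder's inequality in (3.10), with exponents $2,4,4$. This yields

$$e^{\Psi(t)}\le C\,(E_t\Xi_1)(E_t\Xi_2^2)^{1/2}\,\dot U(t).$$

By Lemma 3.1, $E_t\Xi_1$ and $E_t\Xi_2^2$ are nonnegative martingales with means at most $C$. The supremum of either one exceeds $y$ with probability at most $C/y$. Hence there is an $\eta_3\ge0$, with exponential tails, such that

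$$e^{\Psi(t)}\le e^{\eta_3}\dot U(t)\quad\text{for almost all }t. \tag{3.11}$$

**Part 4. Completion of the proof.** Let $\eta_4=\eta_1+\eta_2+\eta_3+\omega+\log(1/\delta)$. By (3.9), (3.11), and $D'\ge\delta$,

$$\frac d{dt}\,e^{D(U(t))}\ge e^{-\eta_4}.$$

Thus $D(U(n))\ge\log n-\eta_4$. By (2.1), $U(n)\ge J_n^*/r-\eta_4/\delta$. Now (3.4) and (3.6) give

$$\sum_1^n\bigl(|f_i|^2+2f_i'\xi_i\bigr)\ge J_n^*-r\eta_5,\qquad \eta_5=\frac{\eta_4}\delta+\eta_1+\frac{|\chi_n-\chi_0|}r.$$

Both $\chi_0$ and $\chi_n$ are chi-square with $r(r+1)$ degrees of freedom. So $\eta_5$ has exponential tails, and $Ee^{c\eta_5}\le C$.

If $J_n(F)<\infty$, then $E_F\sum_1^nf_i'\xi_i=0$. Therefore $J_n(F)\ge J_n^*-rE_F\eta_5$ for $\pi$-almost all $F$. By Jensen's inequality, $\int\exp(cE_F\eta_5)\,\pi(dF)\le C$. Markov's inequality now yields the assertion. □

## 4. The cost of the least squares procedure.

In this section the iterates are given by (2.3). Let $S_i=\sum_1^iY_j$. By (2.2),

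$$\phi_i=(1-\lambda_i)S_{i-1}/i,\qquad v_i\le Ci^{-2/3},\qquad v_i\ge i^{-2/3}\ \text{ if step $i$ is truncated.} \tag{4.1}$$

Also $v_1=1$, so $\alpha_t\ge\log2$ for all integers $t\ge1$. Define

$$H_t=\sum_{t/2<i\le t}|\phi_i|^2,\qquad e_i=f_i-\phi_i .$$

Two lemmas show that the truncation costs little. The first gives a crude bound for each fixed $F$. The second shows that early truncation is very unlikely when $r$ is large.

**LEMMA 4.1.** *Assume* (A2.1). *Let $\det G\ne0$, and put $B=r+\chi_0+(\log(\det G)^2)_-$. Then, for all integers $t\ge1$,*

$$E_F\sum_1^t|e_i|^2\le CB^3\log^2(2t),\qquad (E_FH_t^2)^{1/2}\le CB^{17}t^{-1/4}.$$

*Proof.* By (3.3) and (3.4), $\chi_i-\chi_{i-1}=|\xi_i|^2-|e_i+\xi_i|^2/(1+v_i)$. Summing, and using $\chi_t\ge0$, gives

$$\sum_1^t\frac{|e_i|^2}{1+v_i}\le\chi_0+\sum_1^t\frac{v_i|\xi_i|^2}{1+v_i}-2\sum_1^t\frac{e_i'\xi_i}{1+v_i}. \tag{4.2}$$

By the discrete form of $(*)$, the last term is at most half of the left side plus $4\eta$, for all $t$. Here $\eta\ge0$, and $\eta$ exceeds $x$ with probability at most $e^{-x}$.

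Define the predictable sequence $p_i=\prod_{j\le i}(1+(1-\lambda_j)/j)\ge1$, and let

$$M_t=1+\chi_0+\eta+\max_{i\le t}|\xi_i|^2+\frac1t\max_{i\le t}\Bigl|\sum_{j\le i}\frac{\xi_j}{p_j}\Bigr|^2 .$$

Write $\|\cdot\|_k$ for the $L^k$ norm under $E_F$. Gaussian tail bounds and Burkholder's inequality give $\|M_t\|_{32}\le CB\log(2t)$. Since $\sum_1^tv_i/(1+v_i)\le\alpha_t$, (4.2) implies

$$\sum_1^t|e_i|^2\le C\alpha_tM_t. \tag{4.3}$$

By (4.1), the sum of $j^{-2/3}$ over the truncated steps $j\le t$ is at most $2\alpha_t$. So there are at most $2t^{2/3}\alpha_t$ such steps. Splitting the product $p_t$ at $j=\alpha_t^3$ also gives $p_t\le(1+\alpha_t^3)e^2\le C\alpha_t^3$.

Since $S_i=S_{i-1}+\phi_i+e_i+\xi_i$, we have $S_i=p_i\sum_{j\le i}(e_j+\xi_j)/p_j$. By (4.3) and the Schwarz inequality,

$$\max_{i\le t}|S_i|^2\le Ct\alpha_t^7M_t,\qquad H_t\le Ct^{-1/3}\alpha_t^8M_t. \tag{4.4}$$

It remains to bound $\alpha_t$. By (3.1),

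$$\operatorname{tr}G\Gamma_tG'\le\operatorname{tr}F\Lambda_tF'\le2r\kappa+2\chi_0+\sum_1^t|f_i|^2.$$

Hence (3.2) and the inequality of the arithmetic and geometric means give

$$\alpha_t\le\log(t+1)+r\log\Bigl(2+2\chi_0+\sum_1^t|f_i|^2\Bigr)+B. \tag{4.5}$$

By (4.1), $\alpha_t\le Ct$. With (4.3) and (4.4), this gives $\sum_1^t|f_i|^2\le Ct^9M_t$. Then (4.5) yields $\alpha_t\le CB\log(2tM_t)$, and so $\|\alpha_t\|_{32}\le CB^2\log(2t)$. Both assertions now follow from (4.3), (4.4), and Hölder's inequality. □

**LEMMA 4.2.** *Assume* (A2.1) *and* (A2.2), *and let $\sigma$ be the first truncated step. Then $P\{\sigma\le t\}\le2te^{-cr}$.*

*Proof.* Under $P$, the vector $\zeta_i=(Y_i-\phi_i)/\sqrt{1+v_i}$ is $N(0,I)$ and independent of the earlier observations. The event $\{i<\sigma\}$ is determined by those observations. On it, $\phi_i=0$, and (3.3) gives

$$N_i=N_{i-1}+v_i\zeta_i\zeta_i'\ge\kappa I,\qquad S_i=S_{i-1}+\sqrt{1+v_i}\,\zeta_i.$$

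For $i\le\sigma$, let $h_i=i-S_{i-1}'N_{i-1}^{-1}S_{i-1}$. By (3.1) and the rank one inversion formula,

$$\frac1{h_i}=\frac1i+u_{i-1}'\Gamma_{i-1}^{-1}u_{i-1}. \tag{4.6}$$

Thus $h_i>0$, and $v_i=1/h_i$ for $i<\sigma$.

For a positive definite $N$, vectors $x$ and $a$, and a scalar $s$, we have

$$(x+sa)'(N+aa')^{-1}(x+sa)\le x'N^{-1}x+s^2.$$

Take $a=\sqrt{v_i}\,\zeta_i$, $x=S_{i-1}+\zeta_i/\sqrt{1+v_i}$, and $s=\sqrt{v_i/(1+v_i)}$. Then $x+sa=S_i$, and for $i<\sigma$ we obtain

$$h_{i+1}\ge h_i+\frac{1-|\zeta_i|^2/\kappa}{1+v_i}-\mu_i,\qquad \mu_i=\frac{2S_{i-1}'N_{i-1}^{-1}\zeta_i}{\sqrt{1+v_i}}. \tag{4.7}$$

Set $\mu_i=0$ for $i\ge\sigma$. Given the past, $\mu_i$ is centered and normal. Its variance is at most $4i/r$, because $h_i>0$ and $N_{i-1}\ge\kappa I$. Since also $E|\zeta_i|^2/\kappa=1-\delta$, each of the events

$$\sum_{j\le i}\mu_j\ge\frac{\delta i}8,\qquad \frac{|\zeta_i|^2}\kappa\ge1-\frac\delta2$$

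has probability at most $e^{-cr}$.

Suppose that none of these events occurs for $i\le t$. We argue by induction. The first step is not truncated, and $h_1=1$. Let $i\le t$, $i<\sigma$, and $h_j\ge1$ for $j\le i$. Then $v_j\le1$ for $j\le i$, and (4.7) gives

$$h_{i+1}\ge1+\delta i/8\ge\delta(i+1)/8.$$

By (4.6), step $i+1$ is not truncated. Hence $\sigma>t$. □

*Proof of Theorem* 2.1(b).

**Part 1. Reduction to a determinant.** By Lemma 3.1, $EB^{34}\le Cr^{68}$. Since $H_t=0$ unless $\sigma\le t$, Lemmas 4.1 and 4.2 give

$$EH_t\le(EH_t^2)^{1/2}P\{\sigma\le t\}^{1/2}\le Cr^{34}t^{-1/4}P\{\sigma\le t\}^{1/8}\le Ct^{-1/8}.$$

Summing over $t=1,2,4,\dots$, we get $E\sum_1^\infty|\phi_i|^2\le C$.

Let $J=\int J_n\,d\pi$. Given the past, $f_i$ is $N(\phi_i,v_iI)$. Also $v_i\le\log(1+v_i)+v_i^2/2$, and $\sum v_i^2\le C$ by (4.1). Hence

$$J=E\sum_1^n(|\phi_i|^2+rv_i)\le r(E\alpha_n+C)<\infty. \tag{4.8}$$

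By (3.4), $E\operatorname{tr}N_n=r\kappa+J$.

**Part 2. The mean of the determinant.** Given the data, $G\Gamma_n^{1/2}=A+Z$, where $A=\hat G_n\Gamma_n^{1/2}$ and $Z$ has independent $N(0,1)$ entries. Expand $\det(A+Z)$ in monomials of the entries of $Z$. These monomials are orthonormal. Up to sign, each minor of $A$ of order $k$ is the coefficient of $(r-k)!$ of them. Thus the conditional mean of $\det(G\Gamma_nG')$ is

$$\sum_{k=0}^r(r-k)!\,s_k,$$

where $s_k$ is the $k$th elementary symmetric function of the eigenvalues of $AA'$. By Maclaurin's inequality and (3.1), $s_k\le\binom rk(\operatorname{tr}N_n/r)^k$. The conditional mean is therefore at most $\Pi(\operatorname{tr}N_n/r)$, where

$$\Pi(a)=r!\sum_{k=0}^r\frac{a^k}{k!}.$$

The function $\log\Pi$ is concave, since its derivative $1-a^r/\Pi(a)$ is decreasing. For $a\ge\kappa$ we have $\Pi(a)\le a^r\sum_{j\ge0}(r/a)^j\le a^r/\delta$. Two applications of Jensen's inequality give

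$$E\log\det(G\Gamma_nG')\le\log\Pi(\kappa+J/r)\le r\log(\kappa+J/r)+C.$$

By (3.2) and Lemma 3.1,

$$E\alpha_n\le\log n+r\log\bigl(1+J/(r\kappa)\bigr)+C.$$

Together with (4.8), this says that $D(J/r)\le\log n+C$. By (2.1), $J\le J_n^*+Cr$. Finally, part (a) gives $\int(J_n-J_n^*)_-\,d\pi\le Cr$, and so

$$\int|J_n-J_n^*|\,d\pi=J-J_n^*+2\int(J_n-J_n^*)_-\,d\pi\le Cr.\qquad□$$

*Proof of Theorem* 2.2. Fix $\rho\in(0,1)$. By (2.1), $r\log n\le J_n^*\le(r/\delta)\log n$. So (1.3) gives

$$J_n^*=r\log n+r^2\log\log n+O(1).$$

Since $\pi$ has a positive density, $\pi(\mathcal K)>0$. Choose $x$ in Theorem 2.1(a) so that $Ce^{-cx}<\pi(\mathcal K)$. Then $\sup_{\mathcal K}J_n\ge J_n^*-xr$ for every procedure. This is the lower bound.

For the upper bound, use (2.3). The quantity $B$ is bounded on $\mathcal K$, and the following estimates are uniform there. Write

$$|f_i|^2=\frac{|e_i|^2}{1+v_i}+\Bigl[\frac{v_i|e_i|^2}{1+v_i}+2e_i'\phi_i+|\phi_i|^2\Bigr].$$

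By (4.1), Lemma 4.1, and the Schwarz inequality, the sum of the absolute values of the brackets over $t/2<i\le t$ has mean $O(t^{-1/8}\log^2(2t))$. This is summable over $t=1,2,4,\dots$. Taking expectations in (4.2), we get $J_n(F)\le rE_F\alpha_n+O(1)$. By (4.5) and Jensen's inequality,

$$J_n(F)\le r\log n+r^2\log(1+J_n(F))+O(1).$$

It follows first that $J_n(F)=O(\log n)$. Substituting this on the right side gives the assertion. □

## Appendix.

*Proof of Lemma* 3.1. Let $s=\kappa^{-1/2}$, and let $Z$ have independent $N(0,1)$ entries. We may take $-G=I+sZ$. Let $A_k$ be the leading $k\times k$ block of this matrix.

**Part 1. The mean of $\Xi_1$.** The determinant $\Xi_1$ is the sum over $k$ of $(\omega/\kappa)^k$ times the sum of the squared minors of $I+sZ$ of order $r-k$. Expand each minor in monomials of the entries of $Z$. A monomial of degree $j$ uses $j$ distinct rows and $j$ distinct columns. Its coefficient is $\pm s^j$ if the remaining rows and columns of the minor have the same index set, and is zero otherwise.

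Put $l=j+k$. The common index set can be chosen in $\binom rl$ ways. The monomial can then be chosen in $\binom lj^2j!=\binom lk\,l!/k!$ ways. Since $\binom rl\,l!\,\kappa^{-l}\le\rho^{2l}$,

$$E\,\Xi_1\le\sum_{k\ge0}\frac{\omega^k}{k!}\sum_{l\ge k}\binom lk\rho^{2l}=\frac1\delta\,e^{\omega\rho^2/\delta}.$$

**Part 2. The smallest singular value.** We use the following form of Gordon's comparison inequality [19]. Let the $k\times k$ matrix $Z_k$ and the vectors $g,h\in\mathbb R^k$ have independent $N(0,1)$ entries. For any continuous $\psi$, with $x$ and $y$ ranging over the unit sphere,

$$E\min_x\max_y\,[y'Z_kx+\psi(x,y)]\ge E\min_x\max_y\,[g'y+h'x+\psi(x,y)].$$

Take $\psi=y'x/s$, and write $\tilde g=sg$, $\tilde h=sh$. Then

$$E\sigma_{\min}(A_k)\ge E\min_x\bigl[|x+\tilde g|+\tilde h'x\bigr].$$

For every unit vector $x$,

$$|x+\tilde g|+\tilde h'x\ge(1-|\tilde h|)\,|x+\tilde g|-\tilde h'\tilde g\ge1-|\tilde h|-\bigl|1-|\tilde h|\bigr|\,|\tilde g|-\tilde h'\tilde g.$$

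For $k\le r$ we have $E|\tilde g|=E|\tilde h|\le\rho$ and $\operatorname{var}|\tilde h|\le s^2$. Hence $E\bigl|1-|\tilde h|\bigr|\le1-E|\tilde h|+s$, and

$$E\sigma_{\min}(A_k)\ge(1-\rho)^2-r^{-1/2}.$$

The smallest singular value is a Lipschitz function of $Z$, with constant $s\le r^{-1/2}$. By Gaussian concentration,

$$P\{\|A_k^{-1}\|>2(1-\rho)^{-2}\}\le Ce^{-cr},\qquad k\le r. \tag{1}$$

For bounded $r$, this holds simply by enlarging $C$. The case $k=r$ gives $E\,\Xi_2^2\le C$.

**Part 3. The logarithm of the determinant.** Let $\zeta$ be $N(1,\gamma^2)$. On $[-1/2,1/2]$, its density is at most an absolute constant times $\min(\gamma^2,1)$. Thus every moment of $(\log|\zeta|)_-$ is bounded uniformly in $\gamma$. We also have

$$\log|\zeta|\ge(\zeta-1)-(\zeta-1)^2+I_{\{|\zeta|\le1/2\}}\log|\zeta|.$$

Use this inequality for $\gamma\le1$, and the moment bound for $\gamma>1$. The result is

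$$E\log|\zeta|\ge-C\min(\gamma^2,1). \tag{2}$$

Let $y_k$ consist of the first $k-1$ entries of the $k$th column of $Z$, and set $\det A_0=1$. Given $A_{k-1}$ and $y_k$, the ratio $\det A_k/\det A_{k-1}$ is $N(1,\gamma_k^2)$, where

$$\gamma_k^2=s^2+s^4|A_{k-1}^{-1}y_k|^2 .$$

By (1), $E\min(\gamma_k^2,1)\le C/r$. Now $\log|\det G|$ is the sum of the logarithms of the absolute values of these $r$ ratios. So (2) gives $E\log(\det G)^2\ge-C$. The bound on the moments of the negative part follows from Minkowski's inequality. □

## REFERENCES

[1] J. H. VENTER, *An extension of the Robbins–Monro procedure*, Ann. Math. Statist., 38 (1967), pp. 181–190.

[2] T. L. LAI AND H. ROBBINS, *Adaptive design and stochastic approximation*, Ann. Statist., 7 (1979), pp. 1196–1221.

[3] C. Z. WEI, *Multivariate adaptive stochastic approximation*, Ann. Statist., 15 (1987), pp. 1115–1130.

[4] D. RUPPERT, *Efficient estimations from a slowly convergent Robbins–Monro process*, Tech. Report 781, School of Operations Research and Industrial Engineering, Cornell University, Ithaca, NY, 1988.

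[5] B. T. POLYAK AND A. B. JUDITSKY, *Acceleration of stochastic approximation by averaging*, SIAM J. Control Optim., 30 (1992), pp. 838–855.

[6] H. J. KUSHNER AND J. YANG, *Stochastic approximation with averaging of the iterates: Optimal asymptotic rate of convergence for general processes*, SIAM J. Control Optim., 31 (1993), pp. 1045–1062.

[7] H. J. KUSHNER AND J. YANG, *Stochastic approximation with averaging and feedback: Rapidly convergent "on-line" algorithms*, IEEE Trans. Automat. Control, 40 (1995), pp. 24–34.

[8] T. L. LAI AND H. ROBBINS, *Iterated least squares in multiperiod control*, Adv. in Appl. Math., 3 (1982), pp. 50–73.

[9] E. C. PRESCOTT, *The multi-period control problem under uncertainty*, Econometrica, 40 (1972), pp. 1043–1058.

[10] T. L. LAI, *Asymptotically efficient adaptive control in stochastic regression models*, Adv. in Appl. Math., 7 (1986), pp. 23–45.

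[11] L. GUO, *Convergence and logarithm laws of self-tuning regulators*, Automatica, 31 (1995), pp. 435–450.

[12] A. CASSEL, A. COHEN, AND T. KOREN, *Logarithmic regret for learning linear quadratic regulators efficiently*, in Proc. 37th International Conference on Machine Learning, 2020; arXiv:2002.08095.

[13] I. ZIEMANN AND H. SANDBERG, *Regret lower bounds for learning linear quadratic Gaussian systems*, arXiv:2201.01680.

[14] M. BRAVERMAN, E. HAZAN, M. SIMCHOWITZ, AND B. WOODWORTH, *The gradient complexity of linear regression*, in Proc. 33rd Conference on Learning Theory, 2020.

[15] T. W. ANDERSON AND J. B. TAYLOR, *Some experimental results on the statistical properties of least squares estimates in control problems*, Econometrica, 44 (1976), pp. 1289–1302.

[16] T. L. LAI AND C. Z. WEI, *Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems*, Ann. Statist., 10 (1982), pp. 154–166.

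[17] J. RISSANEN, *Universal coding, information, prediction, and estimation*, IEEE Trans. Inform. Theory, 30 (1984), pp. 629–636.

[18] Z. D. BAI AND Y. Q. YIN, *Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang*, Probab. Theory Related Fields, 73 (1986), pp. 555–569.

[19] Y. GORDON, *Some inequalities for Gaussian processes and applications*, Israel J. Math., 50 (1985), pp. 265–289.
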